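# Inference for the Composite Coefficient of Determination at and away from Independence, with an Application in Variable Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong, Xia and Zhong (2018) stated two limit laws for their kernel estimator of the composite coefficient of determination (CCD), one under independence and one under fixed dependence. We replace them by a single finite-sample normal approximation with a relative error bound in the tails. After a bias correction and studentization, a rank version of the estimator, with a suitable smooth kernel and bandwidth, is asymptotically standard normal around CCD. This holds uniformly over distributions with continuous marginals, CCD bounded away from one, and a common bound on mean-square smoothness of any order above 1/4. Independence, local alternatives and fixed alternatives are thus covered by one confidence interval. For the original estimator, with Lipschitz marginal densities bounded below on compact intervals, we obtain a similar approximation around its mean, with a sharp order in the bandwidth. We also show that both published limit laws need correction.

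**Keywords:** Chatterjee's coefficient, jackknife, kernel regression, moderate deviations, uniform inference, variable screening.

## 1 Introduction

A measure of dependence is most useful when it comes with a standard error that can be trusted whether the dependence is strong, weak or absent. The CCD of Kong, Xia and Zhong (2018), hereafter KXZ, is the average over both directions of the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). The main theorem of KXZ assumes a joint density with three bounded derivatives. It asserts a root-$n$ normal limit under dependence, and a weighted chi-squared limit at rate $nh$ under independence, where $h$ is the bandwidth. It gives no error bound and does not address the transition between the two cases.

Much has been learned since. Lin and Han (2022) and Auddy, Deb and Nandy (2024) proved normality of Chatterjee's statistic under fixed and local alternatives. That statistic is in general inefficient, and its error stays of order $n^{-1/2}$ at independence. Klein et al. (2025) derived the efficient influence function, and Dette and Han (2026) constructed efficient cross-fitted estimators. Azadkia and Dette (2026) proved normality of a related kernel estimator under independence and under local Gaussian-copula alternatives. Liu, Shao and Xu (2026) bounded the relative tail error for Chatterjee's statistic under independence.

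Closest to this paper is Ngou et al. (2026). Their block estimator is efficient at fixed alternatives with Hölder smoothness above 1/4, and it has a separate, faster limit law under independence. They leave open the problem of uniform inference across the two regimes. The difficulty is that the influence function vanishes at independence, so that the leading term of the estimator changes along the way.

We solve this problem for kernel estimators, under conditions (C1)–(C3) below. These concern the kernel and the marginals, and they keep CCD away from one. Firstly, we construct a studentized statistic that is uniformly close to normal under mean-square smoothness above 1/4, with no joint density required. Secondly, the error bound is relative and nonasymptotic, which permits simultaneous inference on very many coefficients. Thirdly, we give the correct limit laws for the estimator of KXZ. Its null limit is normal at rate $n\sqrt h$, and their bandwidth condition $nh^8\to0$ does not ensure root-$n$ consistency, whereas $nh^6\to0$ does.

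Several ideas are borrowed. Retaining both the linear and the quadratic part of a kernel statistic follows Cattaneo, Crump and Jansson (2014). Removing diagonal terms goes back to Hall and Marron (1987), and correcting the jackknife by second differences to Efron and Stein (1981). The proof combines Stein's method for functions of independent variables (Chatterjee, 2008, 2009) with exponential tilting (Raič, 2007; see also Chen, Fang and Shao, 2013) and the entropy method (Boucheron, Lugosi and Massart, 2003; Maurer, 2019).

Section 2 defines the estimators and states the main results. Section 3 treats variable screening, and Section 4 the directed coefficient. Proofs are collected in the Supplementary Material.

## 2 Composite Coefficient of Determination

### 2.1 Definition of CCD

Let $U$ and $V$ have continuous distribution functions $F_U$ and $F_V$. Write $F_{V|U}(t|u)=P(V<t\mid U=u)$ and $C_{V|U}(t)=E\,\mathrm{Var}\{I(V<t)\mid U\}$. Then
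$$CCD=1-3\int C_{V|U}\,dF_V-3\int C_{U|V}\,dF_U .$$
A prime on a statistic indicates that the roles of $U$ and $V$ are exchanged.

### 2.2 Estimation of CCD

Let $Z_i=(U_i,V_i)$, $i=1,\dots,n$, be independent copies of $(U,V)$, and let $R_i$ be the rank of $U_i$. We allow two kinds of weights:
$$\text{raw: } K_{ji}=K\Big(\frac{U_i-U_j}{h}\Big),\qquad \text{rank: } K_{ji}=K\Big(\frac{R_i-R_j}{nh}\Big).$$
With $N_j=\sum_iK_{ji}$ and $I_i=I_i(t)=I(V_i<t)$, define
$$\hat e_j(t)=\frac{\{\sum_iK_{ji}(I_j-I_i)\}^2}{N_j^2},\qquad 
\tilde e_j(t)=\frac{\sum^*K_{ji}K_{jl}(I_j-I_i)(I_j-I_l)}{\sum^*K_{ji}K_{jl}+\exp(-N_j)},$$
where $\sum^*$ runs over pairs $(i,l)$ with $i,l,j$ distinct. For $e_j=\hat e_j$ or $\tilde e_j$, put
$$L(t)=\sum_je_j(t),\qquad G=\sum_kL(V_k),\qquad S=-\frac{3n}{n^2-1}(G+G').\tag{2.1}$$
The estimator $1+S/n$ is denoted by $\widehat{CCD}$ or $\widetilde{CCD}$, respectively. With raw weights, $\widehat{CCD}$ is exactly estimator (2.8) of KXZ, whose denominators $\hat D_U$ and $\hat D_V$ equal $(n^2-1)/(6n^2)$.

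Let $S_{-B}$ be $S$ recomputed without the observations indexed by $B$. Ranks are recomputed, while $h$, $nh$ and the factor in (2.1) are held fixed. Define the deletion differences $D_AS=\sum_{B\subset A}(-1)^{|B|}S_{-B}$. We estimate $\sigma^2=\mathrm{Var}(S)$ by
$$\hat\sigma^2=\Big\{\sum_j\Big(D_jS-\frac1n\sum_kD_kS\Big)^2-\sum_{j<k}(D_{jk}S)^2\Big\}_+ .\tag{2.2}$$
For the corrected estimator, set $T_n=n(\widetilde{CCD}-CCD)/\hat\sigma$, with $T_n=\infty$ if $\hat\sigma=0$.

Write $R(g)=\int g^2$, $K^\circ=2K-K*K$, and $\bar\Phi=1-\Phi$ for the standard normal tail. We use the following conditions.

**(C1)** $K$ is a bounded symmetric density vanishing outside $[-1,1]$, and $2\inf_{|t|\le a}K(t)>R(K)$ for some $a\in(0,1)$.

**(C2)** For raw weights, $U$ and $V$ are supported on compact intervals of lengths $\ell_U,\ell_V$. On these intervals their densities $f_U,f_V$ are $c_0$-Lipschitz and lie in $[1/c_0,c_0]$. For rank weights, $K\in C^3(\mathbb R)$ and the marginals are only required to be continuous.

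**(C3)** $CCD\le1-\epsilon$ for some $\epsilon>0$.

The inequality in (C1) holds whenever $K$ is continuous and maximal at zero. With rank weights we replace $(U,V)$ by $(F_U(U),F_V(V))$ throughout, so that the marginals are uniform on $[0,1]$.

Regularity is measured by $\omega=\omega_U+\omega_V$, where
$$\omega_U(h)=\sup_{0<d\le h}\iint\{F_{V|U}(t|u+d)-F_{V|U}(t|u)\}^2\,dF_V(t)\,du .$$
Here $u$ and $u+d$ range over the support of $U$, and $\omega_V$ is defined symmetrically. Translation is continuous in $L^2$, so $\omega(h)\to0$ as $h\to0$ for every distribution. In Theorems 1 and 2, the positive constants $c$ and $C$ depend only on $K$, $c_0$ and $\epsilon$.

**Theorem 1.** *Suppose (C1)–(C3) hold and $C(\log n)/n\le h\le1/3$. For $x\ge0$ let*
$$\Delta_n(x)=(1+x)^3\sqrt{h\log(1/h)}+\frac{(1+x)^2}{nh}+(1+x)\,n\sqrt h\,\omega(h).$$
*Whenever $\Delta_n(x)\le c$,*
$$\left|\frac{P(\pm T_n>x)}{\bar\Phi(x)}-1\right|\le C\Delta_n(x).$$

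REMARK 1. Take $h=(\log n)^2/n$. For any $s>1/4$ and $c_1>0$, the interval $\widetilde{CCD}\pm\bar\Phi^{-1}(\alpha/2)\hat\sigma/n$ has coverage tending to $1-\alpha$, uniformly over distributions satisfying (C2), (C3) and $\omega(h)\le c_1h^{2s}$. Neither $s$ nor the presence of dependence needs to be known. Some regularity restriction is unavoidable for informative uniform intervals; see Bücher and Dette (2024) for the directed coefficient.

For fluctuations around the mean, no rate of decay of $\omega$ is needed.

**Theorem 2.** *Suppose (C1)–(C3) hold and $h+(nh)^{-1}+\omega(h)\le c$. For either estimator, $\sigma\ge ch^{-1/2}$ and*
$$\left|\frac{P\{\pm(S-ES)>x\sigma\}}{\bar\Phi(x)}-1\right|\le\frac{C(1+x)^3}{\sigma},\qquad 0\le x\le\sigma^{1/3}.\tag{2.3}$$
*The resulting order $\sqrt h$ is sharp in the following sense. For $\widehat{CCD}$, independent uniform variables, and a continuous $K$ with nonnegative Fourier transform, $1/\sigma$ in (2.3) cannot be replaced by a function of $h$ that is $o(\sqrt h)$.*

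The next theorem identifies the centering and the scale. Let $\ell=(\ell_U+\ell_V)/2$ and $\Sigma=9\,\mathrm{Var}(\psi+\psi')$, where
$$\psi=C_{V|U}(V)+\int\{I(V<t)-F_{V|U}(t|U)\}^2dF_V(t).$$

**Theorem 3.** *Suppose (C1) and (C2) hold, the distribution is fixed, $h\to0$ and $nh\to\infty$.*

1. *For either estimator, $\sigma^2/n\to\Sigma$ and $(S-ES)/\sqrt n\xrightarrow{d}N(0,\Sigma)$.*
2. *Use raw weights, and suppose both conditional distribution functions have uniformly bounded second derivatives in the conditioning variable. If $nh^2\to\infty$ and $nh^6\to0$, then $\sqrt n(\widehat{CCD}-CCD)\xrightarrow{d}N(0,\Sigma)$. For the density $1+(1-2u)(1-2v)/2$ on $[0,1]^2$ and $h=n^{-1/7}$, the same quantity tends to $-\infty$ in probability.*
3. *If $U$ and $V$ are independent, then $h\sigma^2\to\frac25\ell R(K^\circ)$ for either estimator. If also $nh^2\to\infty$, then*
$$n\sqrt h\,\Big[\widehat{CCD}-\frac{\ell\{2K(0)-R(K)\}}{nh}\Big]\xrightarrow{d}N\big(0,\tfrac25\ell R(K^\circ)\big).$$

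REMARK 2. Both parts of Theorem 1 of KXZ, as stated in the manuscript dated August 17, 2018, need correction. The example in part 2 meets their conditions on its support, and the failure comes from boundary bias. For independent uniform variables, part 3 gives $nh\,\widehat{CCD}+R(K)\to2K(0)$ in probability, which excludes a centered chi-squared mixture. The kernel $K^\circ$ is familiar from the Wilks phenomenon of Fan, Zhang and Zhang (2001).

REMARK 3. After centering, $-6\psi$ is the efficient influence function of the directed coefficient (Klein et al., 2025; Ngou et al., 2026). The interval in Remark 1 therefore has the corresponding efficient length when $\Sigma>0$. At independence its length shrinks automatically to order $1/(n\sqrt h)=o(n^{-1/2})$.

## 3 CCD-based Variable Screening

Let $Y$ be a response and $X_1,\dots,X_p$ be predictors with arbitrary dependence among them. Attach the subscript $k$ to quantities computed from $(X_k,Y)$. Fix $\alpha\in(0,1)$ and put $z=\bar\Phi^{-1}\{\alpha/(2p)\}$.

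**Theorem 4.** *Let $h=n^{-3/4}$. Suppose all pairs $(X_k,Y)$ satisfy (C1)–(C3) and $\omega(h)\le c_1h$, with common constants. If $\log p=O(n^\gamma)$ for some $\gamma<1/4$, then*
$$P\big(|\widetilde{CCD}_k-CCD_k|\le z\hat\sigma_k/n\ \text{ for all }k\le p\big)\ge1-\alpha-o(1).$$

On this event, the set $\{k:\widetilde{CCD}_k>z\hat\sigma_k/n\}$ contains no predictor independent of $Y$, and it contains every predictor with $CCD_k>2z\hat\sigma_k/n$.

REMARK 4. The condition on $\omega$ holds if the conditional distribution functions have uniformly bounded variation in the conditioning variable. Jumps are allowed. With rank weights, it holds for all Gaussian copulas with $c_1=2$.

## 4 Extensions

The same construction applies to Chatterjee's directed coefficient $\xi=1-6\int C_{V|U}\,dF_V$.

**Theorem 5.** *Theorems 1 and 4, and the two inequalities in Theorem 2, remain true when $CCD$, $G+G'$ and $\omega$ are replaced by $\xi$, $2G$ and $\omega_U$, both in the assumptions and in the conclusions.*

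Our results do not cover ties, kernels with unbounded support, or data-driven bandwidths, and they are not uniform near perfect dependence. We do not claim that the bound $\Delta_n$ is optimal.

## Supplementary Material

### S.1 A normal approximation lemma

In this subsection $S$ is any bounded symmetric statistic of independent, identically distributed $Z_1,\dots,Z_n$, $n\ge4$, that is also defined on subsamples. Let $E_j$ denote integration over $Z_j$, and let $v_r$ be the total variance of the Hoeffding components of $S$ of order $r$. Put $b_{jk}=|D_{jk}S|+\sum_{l\ne j,k}|D_{jkl}S|$ and $H_3=n^3E(D_{123}S)^2$.

**Lemma 1.** *Suppose that almost surely, for all $j$,*
$$|D_jS|\le\Lambda,\qquad\sum_{k\ne j}b_{jk}\le\Lambda,\qquad\sum_{j\ne k}b_{jk}^2\le\Lambda\sigma^2.\tag{S.1}$$
*There are $c,C>0$, depending only on $\Lambda$, such that if $\sigma\ge C$, then (2.3) holds and*
$$P\big\{|\hat\sigma^2-\sigma^2|>C(u\sigma+H_3)\big\}\le Ce^{-u^2},\qquad1\le u\le c\sqrt\sigma.\tag{S.2}$$

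*Proof. Step 1: concentration.* Let $\Xi$ be a bounded statistic, and let $\Xi^{(k)}$ be free of $Z_k$. The Efron–Stein inequality gives $\mathrm{Var}\,\Xi\le\sum_kE(\Xi-\Xi^{(k)})^2$. In particular, $\sigma^2\le\Lambda^2n$.

Write $\mathrm{Ent}\,F=E(F\log F)-EF\log EF$. Theorem 6.6 of Boucheron, Lugosi and Massart (2013) states that, for real $s$,
$$\mathrm{Ent}\,e^{s\Xi}\le\sum_kE\big[e^{s\Xi}\phi\{-s(\Xi-\Xi^{(k)})\}\big],\qquad\phi(t)=e^t-t-1.$$
Suppose $|s(\Xi-\Xi^{(k)})|\le1$ and $\sum_k(\Xi-\Xi^{(k)})^2\le\mathcal V$. The right side is then at most $s^2E(\mathcal Ve^{s\Xi})$. Entropy duality gives $\vartheta E(\mathcal Ve^{s\Xi})\le\mathrm{Ent}\,e^{s\Xi}+Ee^{s\Xi}\log Ee^{\vartheta\mathcal V}$. Combining the two bounds and integrating the derivative of $s^{-1}\log Ee^{s\Xi}$, we obtain
$$\log Ee^{s(\Xi-E\Xi)}\le2s^2\vartheta^{-1}\log Ee^{\vartheta\mathcal V}\qquad(2s^2\le\vartheta).\tag{S.3}$$
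Call a variable $F$ *regular* if $\log Ee^{sF}\le Cs^2$ for $|s|\le c\sqrt\sigma$.

*Step 2: a Stein identity.* Let $X=(S-ES)/\sigma$ and $\delta_j=D_jS-ED_jS$. Take independent Bernoulli($\rho$) variables $\tau_i$. Form $Z^\rho$ by keeping $Z_i$ if $\tau_i=1$ and replacing it by an independent copy otherwise. Define
$$\alpha_j=\int_0^1E\{\delta_j(Z^\rho)\mid Z,\tau_j=1\}\,d\rho,\qquad\beta_j=\int_0^1E\{\delta_j(Z^\rho)\mid Z,\tau_j=0\}\,d\rho .$$
Then $\beta_j=E_j\alpha_j$, so $\eta_j=\alpha_j-\beta_j$ satisfies $E_j\eta_j=0$. Differentiate the polynomial $E\{S(Z^\rho)\mid Z\}$ in $\rho$ and integrate over $[0,1]$. Since $S-\delta_j$ is free of $Z_j$, this gives $S-ES=\sum_j\eta_j$. Hence, for continuous $\varphi$,
$$E\{X\varphi(X)\}=\sigma^{-1}\sum_jE\big[\eta_j\{\varphi(X)-\varphi(X-\delta_j/\sigma)\}\big].\tag{S.4}$$

*Step 3: regular variables.* Put $J_1=\sum\delta_j^2$, $Q=\sum(\delta_j^2+\alpha_j^2)$ and $\Gamma=\sum\alpha_j\delta_j$. Efron–Stein, applied conditionally on $Z_j$, gives $E\delta_j^2\le v_1/n+\sum_{k\ne j}E(D_{jk}S)^2$. By Jensen's inequality, $EQ\le2EJ_1\le C\sigma^2$.

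For $k\ne j$, both $\delta_j-D_{jk}S$ and $\alpha_j-A_{jk}$ are free of $Z_k$, where
$$A_{jk}=\int_0^1\rho^{-1}E\{\tau_j\tau_kD_{jk}S(Z^\rho)\mid Z\}\,d\rho .$$
This matrix is symmetric, and its absolute row sums are at most $\Lambda$. By Cauchy–Schwarz, $A_{jk}^2\le\int_0^1 E\{(D_{jk}S(Z^\rho))^2\mid Z\}d\rho$. Thus $H_{jk}=|D_{jk}S|+|A_{jk}|$, with $H_{jj}=0$, has row sums and operator norm at most $2\Lambda$, and $\sum H_{jk}^2\le C\sigma^2$.

For $\Xi\in\{J_1,Q,\Gamma\}$, form $\Xi^{(k)}$ by dropping the $k$th summand and using these $Z_k$-free versions in the others. With $q_j=|\delta_j|+|\alpha_j|\le 4\Lambda$,
$$|\Xi-\Xi^{(k)}|\le C\Big(q_k^2+\sum_jH_{jk}q_j+\sum_jH_{jk}^2\Big)\le C.$$
It follows that $\sum_k(\Xi-\Xi^{(k)})^2\le C_1(Q+\sigma^2)$. The same two conclusions hold for $\Xi=S$, with $\Xi^{(k)}=S-\delta_k$.

Apply (S.3) to $Q$, with a small constant $s>0$ and $\vartheta=s/C_1$. This gives $\log Ee^{s(Q-EQ)}\le\frac12\log Ee^{s(Q+\sigma^2)}$, whence $\log Ee^{sQ}\le C\sigma^2$. A second use of (S.3), with the same $\vartheta$, shows that $(\Xi-E\Xi)/\sigma$ is regular for $\Xi=S,J_1,Q,\Gamma$.

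Next, $\beta_j$ is free of $Z_j$, and $\beta_j-\int_0^1B_k(\rho)d\rho$ is free of $Z_k$, where $B_k(\rho)=E\{\tau_kD_{jk}S(Z^\rho)\mid Z,\tau_j=0\}$. We have $\sum_k|B_k(\rho)|\le\Lambda$. The replaced observations are exchangeable given $(Z,\tau)$, so (S.1) also gives
$$|B_k(\rho)|\le\Lambda E\{1+\mathrm{Bin}(n-1,1-\rho)\}^{-1}\le\Lambda\min\Big\{1,\frac1{n(1-\rho)}\Big\}.$$
Hence $|\int B_k|\le C(\log n)/n$ and, by Minkowski's inequality, $\sum_k(\int B_k)^2\le4\Lambda^2/n$. Since $E\beta_j=0$ and $\sqrt\sigma\le Cn^{1/4}$, (S.3) shows that $\sqrt n\beta_j$ is regular. Taking $\varphi(t)=t$ in (S.4) now gives $|E\Gamma-\sigma^2|=|E\sum\beta_j\delta_j|\le C\sigma$.

*Step 4: tilting.* Fix $0\le x\le\sigma^{1/3}$, and put $y=1+x$, $Y=X-x$ and $\mathcal M(x)=Ee^{xX}\ge1$. Let $P^x$ have density $e^{xX}/\mathcal M(x)$. For regular $F$,
$$E^xe^{y|F|}\le\{\mathcal M(2x)Ee^{2y|F|}\}^{1/2}\le e^{Cy^2},$$
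and integrating the resulting tail bound gives $E^xF^2\le Cy^2$. Therefore $E^x|Y|\le Cy$, $E^xQ\le C\sigma^2$ and $E^x\sum\beta_j^2\le Cy^2$. The variable
$$\Omega=\sigma^{-2}\Big(|\Gamma-\sigma^2|+|Q-EQ|+\sum|\beta_j\delta_j|\Big)$$
consequently satisfies
$$E^x\Omega\le Cy/\sigma,\qquad\Big|\sigma^{-2}\sum\eta_j\delta_j-1\Big|\le\Omega,\qquad\sigma^{-2}\sum|\eta_j\delta_j|\le C+\Omega .$$

Let $g$ be absolutely continuous with $|g|,|g'|\le1$. Put $d=2\Lambda/\sigma$ and $\mathrm{osc}=\sup_{|t|\le d}|g'(Y-t)-g'(Y)|\le2$. With $\varphi(t)=e^{xt}g(t-x)$, identity (S.4) becomes
$$E^x\{Xg(Y)\}=E^x\sum_j\frac{\eta_j\delta_j}{\sigma^2}\int_0^1e^{-x\theta\delta_j/\sigma}(xg+g')(Y-\theta\delta_j/\sigma)\,d\theta .$$
The integrand differs from $(xg+g')(Y)$ by at most $Cy^2/\sigma+\mathrm{osc}$. Thus
$$|E^x\{Yg(Y)-g'(Y)\}|\le Cy^2/\sigma+CE^x\mathrm{osc}.\tag{S.5}$$

We use three choices of $g$. First, $g=1$ gives $(\log\mathcal M)'(x)=x+O(y^2/\sigma)$, so $\log\mathcal M(x)=x^2/2+O(y^3/\sigma)$.

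Second, take $g(w)=\int_z^w\exp\{-|t-z|/(C_2d)\}dt$. Then $|g|\le C_2d$ and $\mathrm{osc}\le(e^{1/C_2}-1)g'(Y)$. For a large constant $C_2$, the last term of (S.5) is at most $E^xg'(Y)/2$. Hence $E^xg'(Y)\le Cy^2/\sigma$, and so $P^x(|Y-z|\le d)\le Cy^2/\sigma$ for all $z$.

Third, take the bounded solution of $g'(w)-wg(w)=I(w\le z)-\Phi(z)$. It satisfies $|g|,|g'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3), so $\mathrm{osc}\le(|Y|+1)d+I(|Y-z|\le d)$. We conclude that
$$\sup_z|P^x(Y\le z)-\Phi(z)|\le Cy^2/\sigma .$$

Finally, $P(X>x)=\mathcal M(x)e^{-x^2}E^x\{e^{-xY}I(Y>0)\}$. The function $e^{-xw}I(w>0)$ has total variation at most 2, and its standard normal expectation is $e^{x^2/2}\bar\Phi(x)\ge c/y$. This proves (2.3) for the upper tail. The lower tail follows by considering $-S$.

*Step 5: the variance estimator.* Let $J_2=\sum_{j<k}(D_{jk}S)^2$ and $F_0=n^{-1/2}\sum\delta_j$, so that $\hat\sigma^2=(J_1-F_0^2-J_2)_+$. Deleting one observation changes $\sum\delta_j$ by at most $3\Lambda$, so $F_0$ is regular. Deleting $Z_l$ changes $J_2$ by at most
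$$\sum_{k\ne l}b_{lk}^2+2\sum_{j<k;\ j,k\ne l}b_{jk}|D_{jkl}S| .$$
These quantities are bounded by $C$, and their sum over $l$ is at most $C\sigma^2$. So $(J_2-EJ_2)/\sigma$ is regular. Every regular $F$ satisfies $P(|F|>Cu)\le2e^{-u^2}$ for $u\le c\sqrt\sigma$. It remains to bound the bias of $J_1-J_2$.

Let $\gamma=E(E_1D_{12}S)^2$. Exchangeability gives $|E(D_{12}S\mid Z_2)|\le\Lambda/(n-1)$. Efron–Stein then gives $n^2\gamma\le C(1+H_3)$ and $\mathrm{Var}(E_1D_1S)\le n\gamma$. The orthogonal projection $\prod_{j\in A}(1-E_j)$ maps $D_AS$ and $S$ to the same variable. Therefore
$$EJ_1=\sum_r rv_r+O(n^2\gamma),\qquad EJ_2=\sum_r\binom r2v_r+O(n^2\gamma),\qquad\sum_r\binom r3v_r\le H_3 .$$
Since $0\le1-r+\binom r2\le\binom r3$ for $r\ge1$, we get $|E(J_1-J_2)-\sigma^2|\le C(1+H_3)$. This proves (S.2). ∎

### S.2 Deletion differences of the estimators

From now on (C1) and (C2) hold, $m=nh$, and $h+1/m$ is small. Let $w_{ji}=K_{ji}/N_j$. Put $\bar w_{ji}=w_{ji}$ for raw weights and $\bar w_{ji}=m^{-1}I(|R_i-R_j|\le m+3)$ for rank weights. In both cases
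$$w_{ji}\le C\bar w_{ji}\le \frac{C}{N_j},\qquad\sum_i\bar w_{ji}\le C,\qquad\sum_j\bar w_{ji}\le C,\qquad\sum_j\frac1{N_j}\le\frac Ch.\tag{S.6}$$
For rank weights this follows from $N_j\asymp m$. For raw weights, cut the support into cells of length $ah$, the last possibly shorter. Then $N_j$ is at least a constant times the number of observations in the cell of $U_j$, so each cell contributes $O(1)$ to $\sum_j1/N_j$. Only $O(1)$ cells contribute to a column sum.

Given $Z_j$ and at most three other observations, the raw $N_j$ stochastically dominates $c\{1+\mathrm{Bin}(n-4,ch)\}$. For both kinds of weights, the corresponding conditional moments therefore satisfy
$$E(N_j^{-q}\mid\cdot)\le C_qm^{-q}.\tag{S.7}$$
Deleting up to three observations other than $Z_j$ changes $N_j$ by at most a constant factor. For raw weights this uses $N_j\ge K(0)>0$.

Say that a statistic $\Xi$ has *order $d$ at $j$* if $|D_B\Xi|\le CN_j^d\prod_{i\in B}\bar w_{ji}$ for all $B\not\ni j$ with $0\le|B|\le3$.

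**Lemma 2.** *For arbitrary binary values $I_i$, both $\hat e_j$ and $\tilde e_j$ have order $0$ at $j$, and their difference has order $-1$. For arbitrary numbers $|s_i|\le1$, the statistic $\nu_j=\sum_is_iw_{ji}^2-2s_jw_{jj}$ has order $-1$.*

*Proof.* Sums $\sum_ls_lK_{jl}^q$, $q=1,2$, have order 1. This is immediate for raw weights. For rank weights, $D_B$ of the $l$th term vanishes unless $l$ and all members of $B$ are within $m+3$ ranks of $j$. When it is nonzero, it is $s_l$ times a finite difference of $K^q$ of order $|B\setminus l|$ and step $1/m$. Summing over $l$ gives $O(m^{1-|B|})$.

The term $\exp(-N_j)$ has order 0. For raw weights its difference is $\exp(-N_j)\prod_{i\in B}(1-e^{K_{ji}})$. For rank weights the difference is $O(e^{-cm})$ and vanishes as above.

The product rule
$$D_B(\Xi_1\Xi_2)=\sum_{B_1\cup B_2=B}(-1)^{|B_1\cap B_2|}D_{B_1}\Xi_1\,D_{B_2}\Xi_2$$
shows that orders add. Apply it to $\Xi\cdot\Xi^{-1}=1$, where the coefficient of $D_B(\Xi^{-1})$ is $\Xi_{-B}$. By induction on $|B|$, $\Xi^{-1}$ has order $-d$ if $\Xi$ has order $d$ and all $\Xi_{-B}\ge cN_j^d$.

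The numerator and denominator of $\hat e_j$ have order 2, and those of $\tilde e_j$ differ from them by terms of order 1. The denominator of $\tilde e_j$ is at least $(N_j-2\|K\|_\infty)_+^2+\exp(-N_j)\ge cN_j^2$. All the claims follow. ∎

Let $\pi_{jj}=1$ and $\pi_{ji}=\bar w_{ji}$ for $i\ne j$. Define
$$\lambda_A=\sum_j\prod_{i\in A}\pi_{ji},\qquad\mu_A=\sum_jN_j^{-1}\prod_{i\in A}\pi_{ji}.$$
We have $D_AL=\sum_jD_{A\setminus j}e_j$ and $D_AG=\sum_k(D_{A\setminus k}L)(V_k)$. By Lemma 2, for $|A|\le3$,
$$|D_AL(t)|\le C\lambda_A,\qquad|D_AG|\le C\Big(n\lambda_A+\sum_{k\in A}\lambda_{A\setminus k}\Big).\tag{S.8}$$
For the difference of the two estimators, the same bounds hold with $\mu$ in place of $\lambda$.

Clearly $\lambda_\emptyset=n$. By (S.6), $\lambda_i\le C$, $\sum_{l\notin A}\lambda_{A\cup l}\le C\lambda_A$, and the matrix $(\pi_{ji})$ has bounded operator norm. Also $\lambda_A\le\sum_{i\in A}\sum_j\pi_{ji}\prod_{l\in A\setminus i}\bar w_{jl}$. Square this bound, sum over $i$ using the operator norm, and sum over the other indices using $\sum_l\bar w_{jl}^2\le C/N_j$. Together with the same argument for $\mu_i$, this yields
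$$\sum_{|A|=2}\lambda_A^2\le\frac Ch,\qquad\sum_{|A|=3}\lambda_A^2+\sum_i\mu_i^2+\frac{\mu_\emptyset^2}{n}\le C\sum_jN_j^{-2}.\tag{S.9}$$
The last sum has expectation $O\{1/(hm)\}$ by (S.7). Moreover, (S.8) gives $b_{jk}\le C(\lambda_{jk}+\lambda'_{jk}+1/n)$. Writing $\hat S$ and $\tilde S$ for the two versions of $S$, and using Efron–Stein for their difference, we obtain
$$|D_jS|\le C,\quad\sum_{k\ne j}b_{jk}\le C,\quad\sum_{j\ne k}b_{jk}^2\le\frac Ch,\quad H_3+\mathrm{Var}(\tilde S-\hat S)\le\frac C{hm}.\tag{S.10}$$

Let $d_A$ be the diameter of $\{U_i:i\in A\}$. For $1\le|A|\le3$,
$$E(\lambda_A\mid Z_A)\le Cm^{1-|A|}e^{-d_A/h},\qquad E(\mu_A\mid Z_A)\le Cm^{-|A|}.\tag{S.11}$$
For raw weights, $\lambda_A=0$ if $d_A>2h$, each $j\notin A$ contributes with probability $O(h)$, and (S.7) applies. For rank weights, $\lambda_A\le Cm^{1-|A|}$, and it vanishes unless at most $2m+6$ other observations lie between the extreme members of $A$. Chernoff's bound with parameter $2/m$ shows that this has probability at most $Ce^{-d_A/h}$.

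Put $r_i(t)=F_{V|U}(t|U_i)$, and let $\|\cdot\|$ be the norm of $L^2(F_V)$. The triangle inequality gives $\omega_U(kh)\le k^2\omega_U(h)$ for integers $k\ge1$. Hence
$$E\big(e^{-|U_1-U_2|/h}\|r_1-r_2\|^2\big)\le Ch\,\omega_U(h),\qquad E\sum_{i\ne1}\lambda_{1i}\|r_i-r_1\|^2\le C\omega_U(h).\tag{S.12}$$

Finally, for $k\notin A$ and $|A|\le2$, the function $D_AL-D_{A\cup k}L$ is free of $Z_k$. So (S.8) gives
$$\Big|E\{(D_AL)(V_k)\mid Z_A\}-\int E\{D_AL(t)\mid Z_A\}dF_V(t)\Big|\le CE(\lambda_{A\cup k}\mid Z_A).\tag{S.13}$$

### S.3 Bias and variance

Given all the $U_i$, the $I_i$ are independent Bernoulli($r_i$) variables. Expanding the two residuals gives
$$E(\hat e_1\mid U_1,\dots,U_n)=r_1(1-r_1)+\Big\{\sum_iw_{1i}(r_i-r_1)\Big\}^2+O(N_1^{-1}),\tag{S.14}$$
$$E(\tilde e_1\mid U_1,\dots,U_n)=r_1(1-r_1)+O\Big\{\sum_iw_{1i}(r_i-r_1)^2+e^{-N_1}\Big\}.$$
Here $w_{1i}\le C\lambda_{1i}$ for $i\ne1$, and $Ee^{-N_1}\le Ce^{-cm}$. Let $\mathcal B=E\|\sum_iw_{1i}(r_i-r_1)\|^2$, which is at most $C\omega_U(h)$ by (S.12). Using (S.13) with $A=\emptyset$, we find
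$$E\widehat{CCD}-CCD=-3(\mathcal B+\mathcal B')+O(1/m),\qquad|E\widetilde{CCD}-CCD|\le C\{\omega(h)+e^{-cm}+1/n\}.\tag{S.15}$$

In the next two lemmas $e_j=\hat e_j$. Let $W=(w_{ji})$ and $M=(\mathrm{Id}-W)^\top(\mathrm{Id}-W)$. Then $L=\sum_{i,l}M_{il}I_iI_l$, and $M$ has zero row sums.

**Lemma 3.** *We have*
$$E\Big\{mM_{12}+\frac{K^\circ((U_1-U_2)/h)}{f_U(U_1)}\Big\}^2\le Ch\Big(h+\frac1m\Big),\qquad h(n-E\,\mathrm{tr}M)=\ell_UK^\circ(0)+O(h+m^{-1/2}).$$

*Proof.* Note that $M_{12}=-K_{12}/N_1-K_{12}/N_2+\sum_jK_{j1}K_{j2}/N_j^2$. Write $f=f_U(U_1)$ and $\varepsilon_n=h+m^{-1/2}$. Call $U_1$ interior if it is at least $3h$ from the endpoints of its support.

For raw weights only $|U_1-U_2|\le2h$ matters. Condition on $U_1$ and $U_2$, with $U_1$ interior, and where necessary also on a $U_j$ within $h$ of $U_1$. The Lipschitz condition and Rosenthal's inequality show that
$$\frac{N_j}{mf}-1,\qquad\frac{\sum_iK_{i1}K_{i2}}{mf}-K*K\Big(\frac{U_1-U_2}h\Big),\qquad\frac{\sum_iK_{1i}^2}{mf}-R(K)$$
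are $O(\varepsilon_n)$ in every conditional $L^q$. By (S.7), so are $mf/N_j-1$ and $\theta_j=(mf/N_j)^2-1$. Cauchy–Schwarz gives $(\sum_jK_{j1}K_{j2}\theta_j)^2\le CN_1\sum_jK_{j1}\theta_j^2$, which has conditional mean $O(m^2\varepsilon_n^2)$. Interior points therefore contribute $O(h\varepsilon_n^2)$ to the first expectation. The remaining relevant pairs have probability $O(h^2)$. For them, the same Cauchy–Schwarz bound and (S.7) give $E(m^2M_{12}^2\mid U_1,U_2)\le C$.

For rank weights $|mM_{12}|\le C$ always. If $R_1$ is more than $2m+1$ from both $1$ and $n$, Riemann sums give $mM_{12}=-K^\circ\{(R_1-R_2)/m\}+O(1/m)$. For interior $U_1$, this condition fails with conditional probability $O(1/m)$. If $|U_1-U_2|\le3h$, then $(R_1-R_2)/m-(U_1-U_2)/h$ has conditional second moment $O(1/m)$. As $K^\circ$ is Lipschitz, such pairs contribute $O(h/m+h^2)$. If $|U_1-U_2|>3h$, then $M_{12}\ne0$ with conditional probability at most $\exp(-cn|U_1-U_2|)$. These pairs contribute $O(1/n)=O(h/m)$.

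For the second claim, apply the same estimates to $n-E\,\mathrm{tr}M=nE\{2K(0)/N_1-\sum_iK_{1i}^2/N_1^2\}$, and use $E\{1/f_U(U_1)\}=\ell_U$. ∎

**Lemma 4.** *Let $\zeta_i=I_i-r_1$, $\Theta_1=\zeta_1^2$ and $\Theta_{12}=2M_{12}\zeta_1\zeta_2$. For $A=\{1\}$ or $\{1,2\}$,*
$$\big|E(D_AL\mid U_1,\dots,U_n,Z_A)-\Theta_A\big|\le C\Big(\mu_A+\sum_{i\notin A}\lambda_{A\cup i}|r_i-r_1|\Big).$$

*Proof.* Bound (S.8) holds for arbitrary binary values, so changing $I_i$, $i\notin A$, changes $D_AL$ by at most $C\lambda_{A\cup i}$. We may therefore replace the success probabilities $r_i$, $i\notin A$, by $r_1$, at the cost of the displayed sum. The corresponding $\zeta_i$ are then independent and centered.

Hold the number $r_1$ fixed under deletion. On every subsample $L=\sum M_{il}\zeta_i\zeta_l$, because the rows of $M$ sum to zero. The off-diagonal terms have conditional mean zero, except for $\Theta_{12}$ when $A=\{1,2\}$ and both observations are present. With $s_i$ the conditional mean of $\zeta_i^2$, the diagonal terms contribute $\sum_js_j+\sum_j\nu_j$. Now $D_1\sum s_j=\zeta_1^2$, $D_{12}\sum s_j=0$, and $|D_A\sum\nu_j|\le C\mu_A$ by Lemma 2. ∎

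The next lemma is what makes the approximation uniform. Its proof also shows that the two directions in CCD cannot cancel, even for singular distributions.

**Lemma 5.** *Under the assumptions of Theorem 2, $\sigma^2\ge c/h$ for either estimator.*

*Proof.* By the last bound in (S.10), it suffices to treat $\hat S$. By (C3) and symmetry, we may assume $\int C_{V|U}dF_V\ge\epsilon/6$. Let $\bar P$ and $\bar E$ be conditional on $|U_1-U_2|\le ah$. This event has probability of order $h$, and under $\bar P$ the density of $U_1$ is bounded above and below.

Put $\kappa=\int\zeta_1\zeta_2\,dF_V\in[-1,1]$. By (S.8) and (S.13),
$$E(D_{12}G\mid Z_1,Z_2)=(n-2)\int E\{D_{12}L(t)\mid Z_1,Z_2\}dF_V(t)+O(1).$$
By (S.11) and (S.12), the remainder in Lemma 4, integrated in $t$, has $\bar E$-mean at most $C\{m^{-2}+m^{-1}\omega_U(h)^{1/2}\}$. Lemma 3 then gives
$$\bar E\Big|h\,E(D_{12}G\mid Z_1,Z_2)+\frac{2K^\circ((U_1-U_2)/h)}{f_U(U_1)}\,\kappa\Big|\le C\{h+1/m+\omega_U(h)\}^{1/2}.\tag{S.16}$$
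Since $K*K\le R(K)$, condition (C1) gives $K^\circ\ge c$ on $[-a,a]$.

We next show that $\kappa$ is often negative. Clearly $E(\kappa\mid U_1,U_2)=0$. With $\Upsilon(t,t')=\mathrm{Cov}\{I_1(t),I_1(t')\mid U_1\}$,
$$E(\kappa^2\mid U_1,U_2)=\iint\Upsilon^2dF_VdF_V+O(\|r_1-r_2\|).$$
Let $V^*$ be a conditionally independent copy of $V_1$ given $U_1$. Then $E\{|F_V(V_1)-F_V(V^*)|\mid U_1\}=2\int r_1(1-r_1)dF_V$, so
$$\iint\Upsilon\,dF_VdF_V=\mathrm{Var}\{F_V(V_1)\mid U_1\}\ge2\Big\{\int r_1(1-r_1)dF_V\Big\}^2 .$$
Jensen's inequality now gives $\bar E|\kappa|\ge\bar E\kappa^2\ge c\epsilon^4-C\omega_U(h)^{1/2}$. Since $\bar E\kappa=0$ and $\omega_U(h)$ is small, $\bar P(\kappa\le-c_2)\ge c_2$ for some constant $c_2>0$.

On the other hand,
$$\kappa=\|\zeta_1\|^2+\int\zeta_1(I_2-I_1)dF_V\ge-|F_V(V_1)-F_V(V_2)| .$$
Thus $\kappa\le-c_2$ forces $|V_1-V_2|\ge c$. On that event, (S.8) and (S.11) give $|E(D_{12}G'\mid Z_1,Z_2)|\le C$. Combining this with (S.16) and Markov's inequality, we find that $|E(D_{12}S\mid Z_1,Z_2)|\ge c/m$ with unconditional probability at least $ch$.

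The Hoeffding component $S_{12}$ is the double centering of this conditional mean. Centering changes it by $O(1/n)$, because $|E(D_{12}S\mid Z_1)|\le C/n$ by (S.10) and exchangeability. Hence $\sigma^2\ge\binom n2ES_{12}^2\ge cn^2h/m^2=c/h$. ∎

### S.4 Proofs of the theorems

**Proof of the inequalities in Theorem 2.** Lemma 5 and (S.10) verify (S.1) with $\Lambda$ depending only on $K$, $c_0$ and $\epsilon$. Since $h$ is small, $\sigma$ is large, and Lemma 1 applies. Sharpness is proved at the end. ∎

**Proof of Theorem 1.** The condition $\Delta_n(x)\le c$ implies the assumptions of Theorem 2. Put $y=1+x$ and $u=y\sqrt{\log(1/h)}$. By Lemma 5, the same condition ensures that $y\le\sigma^{1/3}$ and that $u$ lies in the range of (S.2). By (S.2) and (S.10),
$$|\hat\sigma/\sigma-1|\le C(u\sqrt h+1/m)\le1/2$$
outside an event of probability $Ce^{-u^2}\le C\sqrt h\,\bar\Phi(x)$. By (S.15) and $m\ge C\log n$,
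$$n|E\widetilde{CCD}-CCD|/\sigma\le C\sqrt h\,\{n\omega(h)+1\}.$$
Let $X=(S-ES)/\sigma$. Outside the exceptional event, $\{X>x+d\}\subset\{T_n>x\}\subset\{X>x-d\}$, for a number $d$ with $yd\le C\Delta_n(x)\le1$. Now apply (2.3), using the opposite tail if $x-d<0$, together with $\bar\Phi(x\pm d)=\bar\Phi(x)\{1+O(yd)\}$. The argument for $-T_n$ is the same. ∎

**Proof of Theorem 3.** By (S.10), the variance statements need only be proved for $\hat S$.

*Part 1.* We have $\sum_{r\ge2}v_r\le\sum_{j<k}E(D_{jk}S)^2\le C/h=o(n)$ and $v_1=n\,\mathrm{Var}\{E(D_1S\mid Z_1)\}$. Write $D_1G=L(V_1)+\sum_{k\ne1}(D_1L)(V_k)$.

Since $|D_1L|\le C$, the conditional mean of $L(V_1)$ given $Z_1$ equals $(EL)(V_1)+O(1)$. By (S.14), $EL/n\to C_{V|U}$ in $L^1(F_V)$. By Lemma 4 and (S.11)–(S.13), the conditional mean of the remaining sum, divided by $n$, tends to $\|\zeta_1\|^2$ in $L^1$. So $E(D_1G\mid Z_1)/n\to\psi$ in $L^1$, and by boundedness in $L^2$. Thus $\sigma^2/n\to\Sigma$.

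If $\Sigma=0$, the limit law is immediate. Otherwise $CCD<1$, since $CCD=1$ forces $\psi=\psi'=0$, and Theorem 2 applies.

*Part 2.* Let $\varrho=\sum_iw_{1i}(U_i-U_1)$, so that $|\varrho|\le h$. Taylor's formula gives $\mathcal B\le C(E\varrho^2+h^4)$. For interior $U_1$, the sum $N_1\varrho$ has conditional mean $O(mh^2)$ and centered conditional $L^4$ norm $O(h\sqrt m)$. By (S.7), $E\varrho^2\le C(h^3+h^2/m)$, where $h^3$ accounts for the boundary. The bias in (S.15) is therefore $O(h^3+1/m)=o(n^{-1/2})$, and part 1 gives the limit.

In the example, $r_i-r_1=-t(1-t)(U_i-U_1)$, so $\mathcal B=E\varrho^2/30$. Given $U_1=\theta h$ with $0<\theta<a$, the ratio $\varrho/h$ converges in probability to $\int_\theta^1tK(t)dt\big/\int_{-\theta}^1K(t)dt>0$. Fatou's lemma gives $\mathcal B\ge ch^3$ for large $n$. With $h=n^{-1/7}$, the bias times $\sqrt n$ tends to $-\infty$, while the variance of the estimator is $O(1/n)$.

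*Part 3.* Let $\chi_{ilk}$ indicate that $V_k$ lies strictly between $V_i$ and $V_l$. Since $M$ has zero row sums,
$$G=-\frac12\sum_{i\ne l}M_{il}\Big(1+\sum_{k\ne i,l}\chi_{ilk}\Big).$$
Put $p_i=\frac16-F_V(V_i)\{1-F_V(V_i)\}$ and $\kappa_{il}=\int(I_i-F_V)(I_l-F_V)dF_V$. The Hoeffding decomposition of $\chi_{ilk}$ is $\frac13+p_i+p_l-2p_k-2\kappa_{il}$, plus bounded degenerate terms in $(V_i,V_k)$, $(V_l,V_k)$ and $(V_i,V_l,V_k)$. Collecting terms,
$$G=\frac{n+1}6\mathrm{tr}M+\sum_i(nM_{ii}-\mathrm{tr}M)p_i+(n-2)\sum_{i\ne l}M_{il}\kappa_{il}+\mathcal R.\tag{S.17}$$
Here $M$ is independent of the $V_i$. In $\mathcal R$, the term in $(V_i,V_k)$ has coefficient $M_{ii}+M_{ik}=O(1)$. Also $|M_{il}|\le C\lambda_{il}$ for $i\ne l$. Orthogonality and (S.9) give $E\mathcal R^2\le C(n^2+n/h)\le Cn^2$. Lemma 2 gives $|D_i(\mathrm{tr}M)-1|\le C\mu_i$, and directly $|M_{ii}-1|\le C\mu_i$. By Efron–Stein and (S.9), the first two terms of (S.17) have variance $O\{n^2/(hm)\}$.

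Lemma 3 now yields
$$E(S-ES-S_0)^2\le C\Big(1+\frac1{hm}\Big),\tag{S.18}$$
where
$$S_0=\frac3m\sum_{i\ne l}\Big\{\frac{K^\circ((U_i-U_l)/h)}{f_U(U_i)}\kappa_{il}+\frac{K^\circ((V_i-V_l)/h)}{f_V(V_i)}\kappa'_{il}\Big\}.$$
Terms belonging to different unordered pairs are orthogonal, and $E\kappa_{12}^2=\int_0^1\int_0^1(s\wedge t-st)^2\,ds\,dt=1/90$. The two halves of $S_0$ thus have variances asymptotic to $\ell_UR(K^\circ)/(5h)$ and $\ell_VR(K^\circ)/(5h)$. Their covariance is $O(n^2h^2/m^2)=O(1)$. This proves the variance formula.

Taking expectations in (S.17) and using Lemma 3,
$$E\widehat{CCD}=\frac{2n-2-E\,\mathrm{tr}M-E\,\mathrm{tr}M'}{2(n-1)}=\frac{\ell K^\circ(0)+O(h+m^{-1/2})}{nh}.$$
The error is $o\{1/(n\sqrt h)\}$ when $nh^2\to\infty$. Since $K^\circ(0)=2K(0)-R(K)$, Theorem 2 completes the proof. ∎

**Proof of Theorem 4.** We have $z\le\{2\log(2p/\alpha)\}^{1/2}$ and
$$\Delta_n(z)\le C\{(1+z)^3n^{-3/8}\sqrt{\log n}+(1+z)^2n^{-1/4}+(1+z)n^{-1/8}\}\to0 .$$
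By Theorem 1, each interval fails with probability at most $\{1+o(1)\}\alpha/p$, uniformly in $k$. Summing over $k$ gives the result. ∎

**Proof of Theorem 5.** All the bounds in Section S.2, the bias calculation, and Lemmas 3 and 4 were obtained for one direction at a time, and for $G$ they involve only $\omega_U$. In Lemma 5, the condition $\xi\le1-\epsilon$ is exactly $\int C_{V|U}dF_V\ge\epsilon/6$, and the bound on $G'$ is not needed. The deductions above then apply unchanged. ∎

**Proof of sharpness in Theorem 2.** Fix a small $h$ and let $n\to\infty$. Write $S_0=n^{-1}\sum_{i<l}\mathcal A_0(Z_i,Z_l)$, and write the second-order Hoeffding part of $S$ as $S^{(2)}=n^{-1}\sum_{i<l}\mathcal A(Z_i,Z_l)$. Regard both kernels as integral operators on $L^2([0,1]^2)$.

The Fourier transform of $K^\circ$ is $\hat K(2-\hat K)\ge0$, so $\mathcal A_0$ is a continuous positive semidefinite kernel. Its absolute row integrals are bounded, so $\|\mathcal A_0\|_{op}\le C$. Also $\mathrm{tr}\mathcal A_0\le C/h$ by Mercer's theorem, and $\mathrm{tr}\mathcal A_0^2\asymp1/h$. Hence
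$$\mathrm{tr}\mathcal A_0^3\ge(\mathrm{tr}\mathcal A_0^2)^2/\mathrm{tr}\mathcal A_0\ge c/h .$$
By (S.18), $\mathcal A-\mathcal A_0$ has Hilbert–Schmidt norm at most $C$ for large $n$. So $|\mathrm{tr}\mathcal A^3-\mathrm{tr}\mathcal A_0^3|\le Ch^{-1/2}$.

The last two terms of (S.17) have no first-order Hoeffding component. Together with the bound on $H_3$, this gives $E(S-ES-S^{(2)})^2\le C/(hm)\to0$. By (S.8) and (S.11), $|\mathcal A|\le C/h$, so the fourth moment of $S^{(2)}$ is bounded in $n$. The same holds for $S-ES$, because $X=(S-ES)/\sigma$ is regular and $\sigma^2\le C/h$. Consequently
$$E(S-ES)^3=E(S^{(2)})^3+o(1)=\mathrm{tr}\mathcal A^3+o(1),$$
and $EX^3\ge c\sqrt h$ for large $n$.

Suppose (2.3) held with $\varepsilon(h)$ in place of $1/\sigma$. Regularity gives $P(|X|>x)\le Ce^{-x}$, which controls the range $x>\sigma^{1/3}$. Therefore
$$EX^3=\int_0^\infty3x^2\{P(X>x)-P(X<-x)\}dx\le C\varepsilon(h)+o(\sqrt h).$$
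Hence $\varepsilon(h)\ge c\sqrt h$ for all small $h$. ∎
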